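# Convergence of the Derivatives of Nonsmooth and Proximal Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagating through a training algorithm is a standard way to differentiate a learned model with respect to hyperparameters or data. For contractive problems, it is known to be consistent when the algorithm is stochastic and smooth, or nonsmooth and deterministic. We prove consistency when the algorithm is both stochastic and nonsmooth. For stochastic fixed-point iterations whose mean is a definable (for instance, semialgebraic) contraction, the Jacobian of the $t$-th iterate has mean square error $O(1/t)$ at almost every parameter, and $O(1/\sqrt t)$ after integration over the parameter. Both rates are minimax optimal. We then treat proximal and projected SGD, which in general never identify the active structure of the solution. For definable convex Lipschitz penalties and definable convex constraints, their Jacobians still converge, almost surely at almost every parameter and at a polynomial rate in integrated mean square. No strict complementarity or constraint qualification is assumed.

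## 1 Introduction

We consider the parametric problem of finding $w(\lambda)\in\mathbb R^d$ such that

$$\Phi(w(\lambda),\lambda)-w(\lambda)\in\partial g(w(\lambda),\lambda),\qquad \Phi=\mathbb E[\hat\Phi(\cdot,\cdot,\zeta)],\quad g=\mathbb E[\hat g(\cdot,\cdot,\zeta)],\tag{1}$$

where $\Phi(\cdot,\lambda)$ is a contraction and $g(\cdot,\lambda)$ is convex. When $\Phi$ is a gradient step, (1) is a strongly convex learning problem with a penalty or a constraint. When $g=0$, it is a fixed-point equation, as in equilibrium models and Q-learning.

Hyperparameter optimization and meta-learning require the Jacobian $Dw(\lambda)$. Iterative differentiation (ITD) approximates it by differentiating the iterates of a solver (Maclaurin et al., 2015; Franceschi et al., 2017). In large problems the solver is stochastic, and its updates often contain maxima, thresholds or projections. To our knowledge, it has remained open whether ITD converges in this situation, even for proximal SGD on the elastic net.

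Existing arguments do not apply. The smooth analysis uses the convergence of the Jacobians of the update, which fails when the solution lies on a kink. Deterministic analyses of proximal methods use a fixed update map, or the fact that the iterates eventually stay on the active manifold. Proximal SGD has neither property: its step sizes vanish, and noise can push it off the manifold infinitely often (Poon et al., 2018; Duchi and Ruan, 2021). We obtain the following results.

- For $g=0$, ITD converges whenever the mean map is path differentiable. If the mean map is definable, the mean square error is $O(1/t)$ almost everywhere and $O(1/\sqrt t)$ after integration in $\lambda$; see Theorem 3.3. The sample maps need only be Lipschitz, and the contraction may hold in any norm.
- For proximal, projected and stochastic proximal point iterations with definable data, ITD converges without any nondegeneracy condition; see Theorem 4.1. The integrated error is $O(1/\sqrt t)$ for polyhedral problems and $O(t^{-1/10}\log t)$ in general.
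- No estimator improves the rates $1/t$ and $1/\sqrt t$, and Lipschitz continuity alone does not give convergence; see Theorems 5.1 and 5.2.

All proofs are in the supplementary material.

**Related Work.** The analysis of smooth deterministic ITD goes back to Gilbert (1992). Bolte et al. (2022) proved almost everywhere convergence for nonsmooth deterministic contractions. They obtained linear rates for maps with finitely many smooth pieces, which Grazzi et al. (2024) sharpened. Bertrand et al. (2022) and Mehmood and Ochs (2024) analyze deterministic proximal methods through identification of the active structure.

In the stochastic setting, Ablin et al. (2020) study differentiation through SGD for smooth value functions. The result closest to ours is that of Iutzeler et al. (2024). They prove a mean square rate $O(\log^2t/t)$ for strongly convex sample losses with Lipschitz second derivatives. Under the growth conditions of Assumption A, Theorem 3.3 removes the logarithms and both requirements on the samples. Stochastic implicit differentiation is a different method, which solves an additional linear system. It has rate $O(1/t)$ for smooth maps (Grazzi et al., 2021) and for piecewise smooth composite maps (Grazzi et al., 2024).

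We use several known techniques. The mean square recursion for maps that contract only in expectation follows Grazzi et al. (2021), with the norm smoothing of Chen et al. (2020). The pointwise bound in Lemma 3.1(ii) is a form of the Verdier condition (Loi, 1998), which Bianchi et al. (2024) and Davis et al. (2021) brought into stochastic optimization. Comparing an iterate with an earlier one is a device of Shamir and Zhang (2013). Passing from weak to strong convergence through an energy inequality is classical in partial differential equations (Evans, 1990).

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\iota_P$ for the convex indicator of $P$. The convex subdifferential in $w$ is $\partial g$, and $\partial\Phi$ is the Clarke Jacobian in $(w,\lambda)$, with elements $V=[V_1,V_2]$. Constants $C$ may depend on the problem, including its dimensions, and on the initial point and step-size parameters. They do not depend on $t$ or $\lambda$ unless indicated.

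| Symbol | Description |
|---|---|
| $q$ | Contraction constant of $\Phi(\cdot,\lambda)$ |
| $J_t(\lambda)$ | Jacobian of the iterate $w_t(\lambda)$ |
| $\mathrm{MSE}_t(\lambda)$ | $\mathbb E\lVert J_t(\lambda)-Dw(\lambda)\rVert^2$ |
| $\omega(r,\lambda)$ | Modulus of $\partial\Phi$ along the solution graph |

## 2 Stochastic Iterative Differentiation

The parameter ranges over a bounded open box $\Lambda\subset\mathbb R^m$. All functions are measurable in the sample $z$.

**Assumption A.**

(i) For all $w,\tilde w,\lambda,\tilde\lambda,z$, we have $\|\hat\Phi(0,\lambda,z)\|\le L$ and
$$\|\hat\Phi(w,\lambda,z)-\hat\Phi(\tilde w,\lambda,z)\|\le L\|w-\tilde w\|,$$
$$\|\hat\Phi(w,\lambda,z)-\hat\Phi(w,\tilde\lambda,z)\|\le L(1+\|w\|)\|\lambda-\tilde\lambda\|.$$

(ii) There are $q<1$ and a norm $|\cdot|$ for which every $\Phi(\cdot,\lambda)$ is a $q$-contraction.

(iii) The step sizes are $\eta_t=\beta/(\gamma+t)$, with $\gamma\ge\beta>1/(2(1-q))$.

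> **Algorithm 1: Stochastic iterative differentiation**
>
> 1. Choose a feasible $w_0$ that does not depend on $\lambda$, and draw independent copies $\zeta_0,\zeta_1,\dots$ of $\zeta$.
> 2. Iterate $\;y_t=w_t+\eta_t(\hat\Phi(w_t,\lambda,\zeta_t)-w_t)\;$ and $\;w_{t+1}=\operatorname{prox}_{\eta_t\hat g(\cdot,\lambda,\zeta_t)}(y_t)$.
> 3. Return $J_t(\lambda)=Dw_t(\lambda)$, computed with the samples held fixed.

A locally Lipschitz map $F$ is *path differentiable* if every absolutely continuous curve $x$ satisfies $(F\circ x)'=Vx'$ for all $V\in\partial F(x)$, at almost every time. *Definable* means definable in one fixed o-minimal structure on the real field (van den Dries, 1998). This class can be taken to contain all semialgebraic maps and their compositions with exponentials and logarithms. Locally Lipschitz definable maps are path differentiable (Davis et al., 2020; Bolte and Pauwels, 2021).

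Throughout the paper, either $\hat g=0$ or the following holds.

**Assumption B.**

(i) The norm in Assumption A(ii) is Euclidean, and
$$\hat g(w,\lambda,z)=\langle a(\lambda,z),h(w)\rangle+\iota_P(w).$$

(ii) The set $P$ is nonempty, closed and convex. The components of $h:\mathbb R^d\to\mathbb R^n$ are convex and Lipschitz.

(iii) The weights $a(\cdot,z):\Lambda\to\mathbb R^n_+$ are $C^2$. They and their first two derivatives are bounded uniformly in $(\lambda,z)$.

(iv) $\Phi$, $P$, $h$ and $\bar a=\mathbb E[a(\cdot,\zeta)]$ are definable.

Assumption B allows the $\ell_1$, group lasso, total variation and nuclear norm penalties, as well as simplex, ball and semidefinite constraints. If $h_i$ is the hinge loss of the $i$-th example and $a$ selects one example, Algorithm 1 is a stochastic proximal point method for support vector machines.

The solution $w(\lambda)$ is the fixed point of the contraction $\operatorname{prox}_g\circ\,\Phi$. By Assumption A and Lemma B.2, it is bounded and Lipschitz in $\lambda$, and so is each $w_t$. Hence $Dw$ and $J_t$ exist almost everywhere. If the updates are path differentiable, automatic differentiation with conservative Jacobians returns $J_t(\lambda)$ for almost every $\lambda$ (Bolte and Pauwels, 2021).

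## 3 Mean Square Error Bounds for Fixed-Point Iterations

The Clarke Jacobian of $\Phi$ may jump at the solution for every $\lambda$. However, we only need its action on directions tangent to the graph of $w$. This is measured by

$$\omega(r,\lambda)=\max\Big\{\big\|V_1Dw(\lambda)+V_2-D[\Phi(w(\cdot),\cdot)](\lambda)\big\|:\ V\in\partial\Phi(w(\lambda)+x,\lambda),\ \|x\|\le r\Big\}.$$

Assumption A gives $\omega(r,\lambda)\le C(1+r)$. The next lemma holds both for $\hat g=0$ and under Assumption B.

**Lemma 3.1.** *Let Assumption A hold.*

(i) *If $\Phi$ is path differentiable, then $\omega(r,\lambda)\to0$ as $r\downarrow0$, for almost every $\lambda$.*

(ii) *If $\Phi$ is definable, then $\int_\Lambda\omega(r,\lambda)\,d\lambda\le Cr$ for all $r>0$. Moreover, for almost every $\lambda$ there is $C_\lambda$ such that $\omega(r,\lambda)\le C_\lambda r$ for all $r>0$.*

(iii) *If $\Phi$ is definable and the random radii $r_\lambda$ satisfy $\sup_\lambda\mathbb E r_\lambda^2\le\rho^2$, then $\int_\Lambda\mathbb E\,\omega(r_\lambda,\lambda)^2d\lambda\le C(\rho+\rho^2)$.*

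The modulus controls the error of ITD as follows.

**Theorem 3.2.** *Let Assumption A hold, with $\hat g=0$ and $\Phi$ path differentiable. Then $\mathbb E\|w_t-w(\lambda)\|^2\le C/t$. There is also $\nu>1$ such that, for almost every $\lambda$ and all $t\ge1$,*
$$\mathrm{MSE}_t(\lambda)\le\frac Ct+\frac C{t^\nu}\sum_{i=1}^{t}i^{\nu-1}\,\mathbb E\,\omega(\|w_i-w(\lambda)\|,\lambda)^2.$$

Together these two statements give our first main result.

**Theorem 3.3 (Rates for stochastic ITD).** *Let Assumption A hold and let $\hat g=0$.*

(i) *If $\Phi$ is path differentiable, then $\mathrm{MSE}_t(\lambda)\to0$ for almost every $\lambda$.*

(ii) *If $\Phi$ is definable, or has a locally Lipschitz Jacobian, then for almost every $\lambda$ we have $\mathrm{MSE}_t(\lambda)\le C_\lambda/t$ and $J_t(\lambda)\to Dw(\lambda)$ almost surely.*

(iii) *If $\Phi$ is definable, then $\int_\Lambda\mathrm{MSE}_t(\lambda)\,d\lambda\le C/\sqrt t$.*

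The mean map is definable whenever there are finitely many definable sample maps. Examples include SGD on ridge-regularized Huber or squared hinge losses. Another is synchronous Q-learning with definably parametrized rewards, where the optimal action need not be unique.

**Remark 3.1.** For exact iterations $w_{t+1}=\Phi(w_t,\lambda)$ and $0<q<1$, Lemma 3.1(ii) and inequality (3) below give $\int_\Lambda\|J_t-Dw\|\le Ctq^t$. Linear convergence therefore holds for all definable contractions satisfying Assumption A(i), without piecewise smoothness.

## 4 Proximal Iterations

The proximal step brings a new difficulty. The subgradient $(y_t-w_{t+1})/\eta_t$ can fluctuate at order one forever, so the update cannot be linearized around a limit. The Jacobians converge nonetheless.

**Theorem 4.1 (ITD for proximal SGD).** *Let Assumptions A and B hold.*

(i) *For almost every $\lambda$, $J_t(\lambda)\to Dw(\lambda)$ almost surely.*

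(ii) *For $t\ge2$, $\int_\Lambda\mathrm{MSE}_t(\lambda)\,d\lambda\le C\,t^{-1/10}\log t$.*

(iii) *If $P$ is a polyhedron and $h$ is piecewise affine, then $\int_\Lambda\mathrm{MSE}_t(\lambda)\,d\lambda\le C/\sqrt t$.*

The proof starts from an energy identity for $J_t-Dw$. Since $w_t$ is close to $w$, the terms that are linear in this error are small after integration by parts in $\lambda$. What remains is the difference between the curvature of $g$ along the iterates and along the solution. It vanishes for polyhedral problems. In general, we bound it below by choosing nearly equal tangent vectors at all iterates of a long time block. Helly's theorem reduces this choice to $d+1$ iterates at a time, and o-minimality then gives bounds that do not depend on the block length.

**Remark 4.1 (Hypergradients).** Lemma 3.1 does not use contractivity. If $w$ is definable, it therefore applies to any definable map $E$ satisfying the inequalities of Assumption A(i). Writing $\omega_E$ for the corresponding modulus, the chain rule gives
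$$\|D[E(w_t,\cdot)]-D[E(w,\cdot)]\|\le L\|J_t-Dw\|+\omega_E(\|w_t-w\|,\lambda)$$
almost everywhere. Thus the mean square rates for definable problems also hold for the hypergradient of a nonsmooth upper-level objective.

## 5 Optimality of the Rates and Role of the Assumptions

The two rates in Theorem 3.3 differ because the location of a kink of $w$ must itself be estimated.

**Theorem 5.1 (Lower bounds).** *Let $\Lambda=(0,1)$ and $\hat g=0$. Let $\zeta$ be Bernoulli with unknown mean $p\in[1/2,3/4]$, and set*
$$\hat\Phi(w,\lambda,z)=\big(z,\ \lambda z,\ \tfrac12\max\{\lambda-w_1,0\}\big).$$
*Then $\Phi$ is a semialgebraic $\frac12$-contraction, and every estimator $\hat J$ based on $t$ samples satisfies*
$$\sup_p\mathbb E\|\hat J(\lambda)-Dw(\lambda)\|^2\ge\frac1{128\,t}\quad(0<\lambda<\tfrac12),\qquad\sup_p\mathbb E\int_\Lambda\|\hat J-Dw\|^2\ge\frac1{128\sqrt t}.$$

Some regularity beyond Assumption A is necessary, even without noise.

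**Theorem 5.2.** *There is a problem satisfying Assumption A, with $\hat g=0$, for which $\limsup_t\int_\Lambda\mathrm{MSE}_t>0$.*

**Remark 5.1.** A subgradient step cannot replace the proximal step. For $\lambda\in(0,1)$, the minimizer of $w^2/2-\lambda w+|w|$ is $0$. Yet the subgradient method satisfies $J_{t+1}=(1-\eta_t)J_t+\eta_t$ almost everywhere, so $J_t\to1$.

## 6 Conclusions and Future Work

We have shown that differentiating through stochastic fixed-point and proximal methods is consistent for definable contractive problems, although the Jacobians of the updates need not converge. Our integrated rate is optimal for fixed-point iterations and for polyhedral proximal problems. We do not claim that the exponent $1/10$ for curved problems is optimal. Our constants depend on the dimension and on the complexity of the definable data, and we have not made them explicit. Constraint sets that move with $\lambda$ are also left open.

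# Supplementary Material

Appendix A proves the results of the paper. Appendix B collects the standard tools that it uses.

## A Main Proofs

We work with one column of the Jacobian at a time. A prime denotes the derivative in a fixed coordinate of $\lambda$, and $\int$ is the integral over a maximal segment $I\subset\Lambda$ parallel to that axis. The symbols $V_2$ and $\omega$ refer to this column. The full modulus lies between the maximum and the sum of the column moduli. All constants are uniform in $I$, so the stated results follow by Fubini's theorem and summation over columns.

The iterates are Lipschitz in $\lambda$, with a deterministic constant that may depend on $t$. Thus expectations commute with derivatives for almost every $\lambda$. A relation that holds almost everywhere on each sample path holds almost surely for almost every $\lambda$. Relations involving derivatives are understood in this sense.

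Let $\mathbb E_t$ denote expectation given $\zeta_0,\dots,\zeta_{t-1}$. Put $w_*=w(\lambda)$, $e_t=w_t-w_*$ and
$$s_t=\hat\Phi(w_t,\lambda,\zeta_t)-\Phi(w_*,\lambda)-e_t.$$
Assumption A gives
$$\|s_t\|\le C(1+\|e_t\|),\qquad\|\mathbb E_ts_t\|\le C\|e_t\|,\qquad\|s_t'\|\le C(1+\|e_t\|+\|e_t'\|).\tag{2}$$

By Lemma B.1, after an arbitrarily small increase of $q$, we may assume that $\mathbb E|Y|^2\le|\mathbb EY|^2+C\,\mathbb E\|Y-\mathbb EY\|^2$. No change is needed for the Euclidean norm. Fix $c$ with $1/\beta<c<2(1-q)$, and let $\nu=c\beta>1$.

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** (i) The chain rule along $\lambda\mapsto(w_*,\lambda)$ gives $\omega(0,\lambda)=0$ almost everywhere. The claim follows because $\partial\Phi$ is locally bounded and has a closed graph.

(ii) By definable choice, there is $x=x_r(\lambda)$ attaining the maximum in $\omega(r,\lambda)$, and it is definable jointly in $(r,\lambda)$. Set $f=\Phi(w_*+x,\lambda)-\Phi(w_*,\lambda)$. The curve $x$ is $C^1$ outside finitely many points of $I$. By the chain rule, for almost every $\lambda$ and all $V\in\partial\Phi(w_*+x,\lambda)$,
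$$V_1w_*'+V_2-(\Phi(w_*,\lambda))'=f'-V_1x'.$$
Hence $\omega(r,\lambda)\le\|f'\|+L\|x'\|$. Since $\|x\|\le r$ and $\|f\|\le Lr$, Lemma B.3(i) gives $\int\omega(r,\lambda)\le Cr$.

For fixed $\lambda$, the definable function $r\mapsto\omega(r,\lambda)/r$ has a limit in $[0,\infty]$ as $r\downarrow0$. Fatou's lemma shows that this limit is finite almost everywhere. Together with $\omega\le C(1+r)$, this gives $\omega\le C_\lambda r$.

(iii) From $\omega\le C(1+r)$ we obtain $\omega^2\le C\omega+Cr^2$. Monotonicity in $r$ and Chebyshev's inequality give
$$\mathbb E\,\omega(r_\lambda,\lambda)\le\sum_{j\ge0}4^{1-j}\omega(2^j\rho,\lambda).$$
By (ii), the integral of the right-hand side is at most $C\rho$. ∎

The following estimate holds with or without the proximal step.

**Lemma A.1.** *If $\Phi$ is path differentiable, there is $t_0$ such that, for $t\ge t_0$,*
$$\mathbb E_t|e_t'+\eta_ts_t'|^2\le(1-c\eta_t)|e_t'|^2+C\eta_t\,\omega(\|e_t\|,\lambda)^2+C\eta_t^2(1+\|e_t\|^2).$$

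*Proof.* Every $V\in\partial\Phi$ satisfies $|V_1x|\le q|x|$. Indeed, this holds at points of differentiability and is preserved by limits and convex combinations. The chain rule along $(w_t,\lambda)$ gives $(\Phi(w_t,\lambda))'=V_1e_t'+V_1w_*'+V_2$, so
$$\big|(\Phi(w_t,\lambda)-\Phi(w_*,\lambda))'\big|\le q|e_t'|+C\omega(\|e_t\|,\lambda).\tag{3}$$
The conditional mean of $e_t'+\eta_ts_t'$ therefore has norm at most $(1-(1-q)\eta_t)|e_t'|+C\eta_t\omega(\|e_t\|,\lambda)$. By (2), its conditional variance is at most $C\eta_t^2(1+\|e_t\|^2+\|e_t'\|^2)$. The claim follows from Young's inequality, since $c<2(1-q)$ and $\eta_t\to0$. ∎

**Proof of Theorem 3.2.** Here $e_{t+1}=e_t+\eta_ts_t$ and $|\mathbb E_te_{t+1}|\le(1-(1-q)\eta_t)|e_t|$. By (2), for large $t$,
$$\mathbb E|e_{t+1}|^2\le(1-c\eta_t)\mathbb E|e_t|^2+C\eta_t^2.$$
For $t_0\le i<t$ we have $\prod_{j=i+1}^{t-1}(1-c\eta_j)\le C(i/t)^\nu$. Also $\sum_{i\le t}(i/t)^\nu i^{-2}\le C/t$, because $\nu>1$. Unrolling gives $\mathbb E\|e_t\|^2\le C/t$. Since $e_{t+1}'=e_t'+\eta_ts_t'$, unrolling Lemma A.1 in the same way gives the second bound. ∎

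**Proof of Theorem 3.3.** (i) For each $r>0$,
$$\mathbb E\,\omega(\|e_t\|,\lambda)^2\le\omega(r,\lambda)^2+C_r\mathbb E\|e_t\|^2.$$
By Lemma 3.1(i), the left-hand side tends to zero. So does its weighted average in Theorem 3.2.

(ii) In both cases $\omega(r,\lambda)\le C_\lambda r$. Thus $\mathbb E\,\omega(\|e_t\|,\lambda)^2\le C_\lambda/t$, and Theorem 3.2 gives the rate. The error terms in Lemma A.1 now have summable expectations. By the Robbins–Siegmund theorem, $|e_t'|^2$ converges almost surely, and the mean square bound forces the limit to be zero.

(iii) Lemma 3.1(iii) gives $\int\mathbb E\,\omega(\|e_t\|,\lambda)^2\le C/\sqrt t$. It remains to integrate the bound of Theorem 3.2. ∎

### A.2 Proofs of Section 4

Write $a_t=a(\lambda,\zeta_t)$ and $h_*=h(w_*)$, and define
$$u_t=\frac{y_t-w_{t+1}}{\eta_t},\qquad u_*=\Phi(w_*,\lambda)-w_*,\qquad v_t=u_t-u_*.$$
Call $(x,a,u)$ *admissible* if $x\in P$, $a\in\mathbb R^n_+$ and $u\in\partial(\langle a,h\rangle+\iota_P)(x)$. Both $(w_{t+1},a_t,u_t)$ and $(w_*,\bar a,u_*)$ are admissible. The maps $w_*,u_*,h_*$ are definable and Lipschitz. The iteration becomes
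$$e_{t+1}+\eta_tv_t=e_t+\eta_ts_t.\tag{4}$$
For $x\in P$, let $B(x)=g(x,\lambda)-g(w_*,\lambda)-\langle u_*,x-w_*\rangle\ge0$.

**Lemma A.2 (Estimates for the iterates).** *For $T\ge4$ the following hold.*

(i) $\|u_t\|\le C(1+\|e_t\|)$. *There is a constant $C_0$ such that $\|w_t\|\le T^{C_0}$ for $t\le T$.*

(ii) $\mathbb E\|e_t\|^2\le C/t$ *and* $\mathbb E\|e_t'\|^2\le C$. *Almost surely, $\sup_tt^{0.99}\|e_t\|^2<\infty$.*

(iii) $\sum_{T/4\le t\le T}\mathbb EB(w_t)\le C$. *For $T/4\le j\le t\le T$,*
$$\mathbb E\|w_t-w_j\|^2\le C\,\frac{t-j}T\Big(\frac1T+\mathbb EB(w_j)\Big).$$

(iv) *For $T/4\le j<k\le T$,*
$$\Big\|\mathbb E\sum_{t=j}^{k-1}\eta_tv_t\Big\|\le CT^{-1/2},\qquad\mathbb E\Big\|\sum_{t=j}^{k-1}\eta_tv_t'\Big\|^2\le C.$$

*Proof.* Lemma B.2 with $\tilde a=0$ compares the proximal map with the projection onto $P$. As $w_t\in P$, it yields $\|w_{t+1}-w_t\|\le C\eta_t(1+\|w_t\|)$. This proves (i).

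Let $p\in P$ be determined by $\zeta_0,\dots,\zeta_{t-1}$. The subgradient inequality gives
$$\|w_{t+1}-p\|^2\le\|y_t-p\|^2+2\eta_t\langle a_t,h(p)-h(w_{t+1})\rangle.$$
Replacing $h(w_{t+1})$ by $h(w_t)$ costs at most $C\eta_t^2(1+\|e_t\|)$. Since $y_t=w_t+\eta_t(s_t+u_*)$, we obtain
$$\mathbb E_t\|w_{t+1}-p\|^2\le\|w_t-p\|^2+2\eta_t\big[\langle\mathbb E_ts_t,w_t-p\rangle+B(p)-B(w_t)\big]+C\eta_t^2(1+\|e_t\|^2).\tag{5}$$

Take $p=w_*$ and use $\langle\mathbb E_ts_t,e_t\rangle\le-(1-q)\|e_t\|^2$. For large $t$,
$$\mathbb E_t\|e_{t+1}\|^2\le(1-c\eta_t)\|e_t\|^2-2\eta_tB(w_t)+C\eta_t^2.$$
Unrolling gives $\mathbb E\|e_t\|^2\le C/t$, and summing over $[T/4,T]$ gives the first bound in (iii). Since $c\beta>1$, the sequence $Z_t=t^{0.99}\|e_t\|^2$ eventually satisfies $\mathbb E_tZ_{t+1}\le Z_t+Ct^{-1.01}$. It is therefore almost surely bounded.

Next take $p=w_j$ in (5). The expectation of the inner product is at most $C/T$. Dropping $-B(w_t)$ and summing gives the second bound in (iii).

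Lemma B.2 gives $\|w_{t+1}'\|\le\|y_t'\|+C\eta_t$. Assumption A gives
$$\|\mathbb E_ty_t'\|\le(1-(1-q)\eta_t)\|w_t'\|+C\eta_t(1+\|w_t\|),$$
and the conditional variance of $y_t'$ is at most $C\eta_t^2(1+\|w_t\|^2+\|w_t'\|^2)$. Hence $\mathbb E\|w_{t+1}'\|^2\le(1-(1-q)\eta_t)\mathbb E\|w_t'\|^2+C\eta_t$ for large $t$. This completes (ii).

Finally, (4) gives $\sum_{t=j}^{k-1}\eta_tv_t=e_j-e_k+\sum_{t=j}^{k-1}\eta_ts_t$. Item (iv) follows from this identity, its derivative, (2) and (ii). ∎

Partition $P$ into finitely many definable $C^2$ cells on each of which $h$ is $C^2$. For $x\in P$, let $\mathcal T_x$ be the tangent space of its cell, and let $Dh(x)$ be the derivative of $h$ along that cell. Its operator norm is at most the Lipschitz constant of $h$.

If $(x,a,u)$ is admissible, then $x$ minimizes $\langle a,h\rangle-\langle u,\cdot\rangle$ on its cell. The Hessian of this restriction at $x$ is therefore a well-defined positive semidefinite form $Q$ on $\mathcal T_x$. For a $C^2$ curve $\chi$ in the cell, at a time when $\chi=x$,
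$$Q(\chi',\chi')=\langle a,(h\circ\chi)''\rangle-\langle u,\chi''\rangle.\tag{6}$$

**Lemma A.3 (Differentiating the optimality condition).** *Let $(x,a,u)$ be a Lipschitz curve of admissible triples. For almost every $\lambda$, we have $x'\in\mathcal T_x$, $(h\circ x)'=Dh(x)x'$, and*
$$\langle u',R\rangle=Q(x',R)+\langle a',Dh(x)R\rangle\qquad\text{for all }R\in\mathcal T_x.$$

*Proof.* Discard the points where one of $x,a,u,h\circ x$ is not differentiable. For each cell $M$, also discard the countably many isolated points of $\{\lambda:x(\lambda)\in M\}$.

At a remaining $\lambda$, there are $\lambda_i\to\lambda$, $\lambda_i\ne\lambda$, with $x(\lambda_i)$ in the cell of $x(\lambda)$. Write $x(\lambda_i)=\psi(\theta_i)$ and $x(\lambda)=\psi(\theta)$ in a $C^2$ chart. The quotients $(\theta_i-\theta)/(\lambda_i-\lambda)$ converge to some $\dot\theta$ with $D\psi(\theta)\dot\theta=x'$. This gives the first two claims. Optimality on the cell gives
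$$D(h\circ\psi)(\theta_i)^\top a(\lambda_i)=D\psi(\theta_i)^\top u(\lambda_i).$$
Subtract the same identity at $\lambda$, divide by $\lambda_i-\lambda$, and pass to the limit. ∎

The next lemma supplies the tangent vectors. Its constants do not depend on the number of triples.

**Lemma A.4 (Simultaneous choice of tangent vectors).** *Let $T\ge4$ and $1\le A\le T$. There is a set $\mathcal G(T,A)\subset I$, whose complement has measure at most $C\log T/A$, with the following properties. At each $\lambda\in\mathcal G(T,A)$, the maps $w_*,h_*$ are locally $C^2$ and $\|w_*''\|\le A$. Moreover, take any point $p$ and any finite family of admissible triples $(x_i,a_i,u_i)$, with $\|p\|,\|x_i\|\le T^{C_0}$. Then there are $\xi\in\mathbb R^d$ and $R_i\in\mathcal T_{x_i}$ such that*
$$\|\xi-w_*'\|\le A(\|p-w_*\|+1/T),\qquad\|R_i-\xi\|\le A(\|x_i-p\|+1/T),\tag{7}$$
$$\|Dh(x_i)R_i-h_*'\|\le A^2\delta_i,\qquad Q_i(R_i,R_i)\le\langle a_i,h_*''\rangle-\langle u_i,w_*''\rangle+A^2\delta_i\|(a_i,u_i)\|.\tag{8}$$
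*Here $Q_i$ is the form of the $i$-th triple and $\delta_i=\|(x_i-w_*,\,h(x_i)-h_*)\|+2/T$.*

*Proof.* The maps $w_*,h_*$ are $C^2$ outside a finite set. Lemma B.3(i), applied to $w_*'$, shows that $\{\|w_*''\|>A\}$ has measure at most $C/A$. Remove these points.

Fix $\lambda$ and $p$. For each triple, conditions (7)–(8) are convex in $(\xi,R_i)$, because $Q_i$ is positive semidefinite. The vectors $\xi$ for which a suitable $R_i$ exists thus form a convex subset of $\mathbb R^d$. By Helly's theorem, it suffices to treat families of $d+1$ triples.

Let $S$ be the set of remaining $\lambda$ at which the conclusion fails for some $p$ and some $d+1$ triples. This set is definable, uniformly in the real parameters $A$, $1/T$, $T^{C_0}$ and in the other coordinates of $\lambda$. Choose a violating configuration $p(\lambda)$, $(x_i,a_i,u_i)(\lambda)$ on $S$, definably in all these parameters. Outside finitely many points of $S$, the curves $p$ and $x_i$ are locally $C^2$, and each $x_i$ locally stays in one cell.

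Put $f_i=(x_i-w_*,h(x_i)-h_*)$. Suppose that, at one of these regular points,
$$\|f'\|\le A(\|f\|+1/T)\quad\text{for all }f\in\{p-w_*\}\cup\{x_i-p,\ f_i,\ f_i':\ i\le d+1\}.\tag{9}$$
Then $\|f_i'\|$ and $\|f_i''\|$ are at most $A^2\delta_i$. By (6), the choice $\xi=p'$, $R_i=x_i'$ satisfies (7)–(8). This contradicts the choice of the configuration, so (9) fails almost everywhere on $S$.

The maps $p-w_*$, $x_i-p$ and $f_i$ are bounded by $CT^{C_0}$. Where (9) holds for $f_i$, we also have $\|f_i'\|\le CT^{C_0+1}$. Lemma B.3(ii), with $\varepsilon=1/T$ and $N=CT^{C_0+1}$, therefore bounds the measure of $S$ by $C\log T/A$. ∎

Let $Q_t$ and $Q_*$ be the forms of $(w_{t+1},a_t,u_t)$ and $(w_*,\bar a,u_*)$. By Lemma A.3 and (6), almost everywhere,
$$\kappa_t:=Q_t(w_{t+1}',w_{t+1}')=\langle u_t',w_{t+1}'\rangle-\langle a_t',(h(w_{t+1}))'\rangle\ge0,\tag{10}$$
$$\kappa_*:=Q_*(w_*',w_*')=\langle u_*',w_*'\rangle-\langle\bar a',h_*'\rangle=\langle\bar a,h_*''\rangle-\langle u_*,w_*''\rangle.\tag{11}$$
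In particular, $0\le\kappa_*\le C$. Define
$$\Delta_t=\eta_t^2\|v_t'\|^2+2\eta_t(\kappa_t-\kappa_*)-4\eta_t\langle v_t',w_*'\rangle.$$

**Lemma A.5 (Lower bound on the curvature terms).** *For large $T$ and $T/2\le k<T$,*
$$\sum_{t=k}^{T-1}\int\mathbb E\Delta_t\ge-CT^{-1/10}\log T.$$

*Proof.* Set $A=T^{1/10}$ and $K=\lceil T^{7/10}\rceil$. Unless stated otherwise, sums run over $k\le t<T$. Since $\kappa_t\ge0$, Lemma A.2(iv) gives $\sum\mathbb E\Delta_t\ge-C$ almost everywhere. The complement of $\mathcal G(T,A)$ thus contributes at least $-C\log T/A$. From now on fix $\lambda\in\mathcal G(T,A)$, outside the null sets already discarded.

*Choice of blocks.* By Lemma A.2(iii), the sum of $\mathbb EB(w_j)$ over some residue class modulo $K$ in $[T/4,T]$ is at most $C/K$. Let $j(t)$ be the largest element of that class not exceeding $t$. The indices with the same $j(t)$ form a block. There are at most $CT/K$ blocks, each of length at most $K$, and
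$$\sum\mathbb E\|w_{t+1}-w_{j(t)}\|^2\le\frac{CK}T\sum\Big(\frac1T+\mathbb EB(w_{j(t)})\Big)\le\frac{CK}T.\tag{12}$$
On each sample path, apply Lemma A.4 to each block $j$, with $p=w_j$ and the triples $(w_{t+1},a_t,u_t)$. This gives one vector $\xi_j$ per block and vectors $R_t\in\mathcal T_{w_{t+1}}$. They are only used through the pathwise bounds (7)–(8), so their measurability is not needed.

*A pathwise inequality.* Positive semidefiniteness and Lemma A.3 give
$$\kappa_t\ge2Q_t(w_{t+1}',R_t)-Q_t(R_t,R_t)=2\langle u_t',R_t\rangle-2\langle a_t',Dh(w_{t+1})R_t\rangle-Q_t(R_t,R_t).$$
The two expressions in (11) give
$$\kappa_*=2\langle u_*',w_*'\rangle-2\langle\bar a',h_*'\rangle-\langle\bar a,h_*''\rangle+\langle u_*,w_*''\rangle.$$
Subtracting and using (8), we find
$$\kappa_t-\kappa_*\ge2\langle v_t',R_t\rangle+2\langle u_*',R_t-w_*'\rangle+\langle v_t,w_*''\rangle+M_t-CA^2\delta_t(1+\|u_t\|).$$
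Here $\delta_t\le C(\|e_{t+1}\|+1/T)$, and $M_t=-2\langle a_t'-\bar a',h_*'\rangle-\langle a_t-\bar a,h_*''\rangle$ has mean zero. Completing the square gives
$$\eta_t^2\|v_t'\|^2+4\eta_t\langle v_t',R_t-\xi_{j(t)}\rangle\ge-4\|R_t-\xi_{j(t)}\|^2.$$
Consequently,
$$\begin{aligned}\Delta_t\ge{}&-4\|R_t-\xi_{j(t)}\|^2+4\eta_t\langle v_t',\xi_{j(t)}-w_*'\rangle\\&-C\eta_t\big[\|R_t-w_*'\|+A^2\delta_t(1+\|u_t\|)\big]+2\eta_t\langle v_t,w_*''\rangle+2\eta_tM_t.\end{aligned}$$

*Summation.* We sum over $t$ and take expectations of the five terms in turn.

1. By (7) and (12), the first contributes at least $-CA^2K/T$.
2. On block $j$, the second sums to $4\langle\sum_{t:j(t)=j}\eta_tv_t',\,\xi_j-w_*'\rangle$. By (7), Cauchy–Schwarz and Lemma A.2(ii),(iv), it contributes at least $-CAT^{-1/2}$. All blocks together contribute at least $-CAT^{1/2}/K$.
3. By (7), Cauchy–Schwarz and Lemma A.2(i),(ii), the third contributes at least $-CA^2T^{-1/2}$.
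4. By Lemma A.2(iv) and $\|w_*''\|\le A$, the fourth contributes at least $-CAT^{-1/2}$.
5. The last has mean zero.

With our choices of $A$ and $K$, the total is at least $-CT^{-1/10}$. ∎

**Proof of Theorem 4.1(ii) and (iii).** Differentiating (4) and taking squared norms gives
$$\|e_{t+1}'\|^2+D_t=\|e_t'+\eta_ts_t'\|^2,\qquad D_t:=\eta_t^2\|v_t'\|^2+2\eta_t\langle e_{t+1}',v_t'\rangle.\tag{13}$$
Let $X_t=\int\mathbb E\|e_t'\|^2$. Lemmas A.1, A.2(ii) and 3.1(iii) imply, for large $t$,
$$X_{t+1}\le(1-c\eta_t)X_t+Ct^{-3/2}-\int\mathbb ED_t.\tag{14}$$

Expanding $\langle w_*'+e_{t+1}',\,u_*'+v_t'\rangle$ and using (10)–(11), we get
$$\begin{aligned}\langle e_{t+1}',v_t'\rangle={}&\kappa_t-\kappa_*-\langle v_t',w_*'\rangle\\&+\big[\langle a_t',(h(w_{t+1})-h_*)'\rangle+\langle a_t'-\bar a',h_*'\rangle-\langle u_*',e_{t+1}'\rangle\big].\end{aligned}$$
The middle term in the bracket has mean zero. By Lemma B.4, the other two have integrated expectation $O(t^{-1/2})$. Lemmas B.4 and A.2(iv) also give, for $T/2\le k<T$,
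$$\sum_{t=k}^{T-1}\eta_t\int\mathbb E\langle v_t',w_*'\rangle=O(T^{-1/2}).$$
It follows that
$$\begin{aligned}\sum_{t=k}^{T-1}\int\mathbb ED_t&=\sum_{t=k}^{T-1}\int\mathbb E\big[\eta_t^2\|v_t'\|^2+2\eta_t(\kappa_t-\kappa_*)\big]+O(T^{-1/2})\\&=\sum_{t=k}^{T-1}\int\mathbb E\Delta_t+O(T^{-1/2}).\end{aligned}\tag{15}$$

In the polyhedral case, partition $P$ into relatively open polyhedra on which $h$ is affine. Then $\kappa_t=\kappa_*=0$, and the first line of (15) is at least $-C\theta_T$ with $\theta_T=T^{-1/2}$. In general, Lemma A.5 gives the same bound with $\theta_T=T^{-1/10}\log T$.

Now unroll (14) from $\lceil T/2\rceil$ to $T$. The weights $\pi_t=\prod_{i=t+1}^{T-1}(1-c\eta_i)$ are nonnegative and nondecreasing, with $\pi_{T-1}=1$. Hence $\sum_t\pi_t\int\mathbb ED_t$ is a convex combination of the sums in (15), and is at least $-C\theta_T$. The product of the contraction factors tends to $2^{-\nu}<1/2$. Therefore, for large $T$,
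$$X_T\le\tfrac12X_{\lceil T/2\rceil}+C\theta_T.$$
Since $\theta_{\lceil T/2\rceil}\le\sqrt2\,\theta_T$, induction yields $X_T\le C\theta_T$. ∎

**Proof of Theorem 4.1(i).** By part (ii), for almost every $\lambda$,
$$\sum_tt^{-0.95}\|e_t'\|^2<\infty\quad\text{almost surely}.\tag{16}$$
By the Borel–Cantelli lemma, almost every $\lambda$ belongs to $\mathcal G(T,T^{0.01})$ for all sufficiently large powers of two $T$. Fix such a $\lambda$, and a sample path on which (16) holds and $\|e_t\|^2\le Ct^{-0.99}$. Constants may now depend on both.

For $T/2\le t<T$, apply Lemma A.4 to $p=w_{t+1}$ and the single triple $(w_{t+1},a_t,u_t)$. We obtain $R\in\mathcal T_{w_{t+1}}$ with $\|R-w_*'\|^2\le Ct^{-0.97}$ and $Q_t(R,R)\le C$. Since $Q_t(x,x-R)\ge-Q_t(R,R)/4$ for every tangent vector $x$, Lemma A.3 gives
$$\langle w_{t+1}'-R,v_t'\rangle\ge-C(1+\|e_{t+1}'\|).$$
Write $e_{t+1}'=(w_{t+1}'-R)+(R-w_*')$ in the definition of $D_t$ and complete the square. This gives
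$$D_t\ge-\|R-w_*'\|^2-C\eta_t(1+\|e_{t+1}'\|).$$
By (2) and (13), $N_t=1+\|e_t'\|^2$ then satisfies $N_{t+1}\le(1+Ct^{-0.97})N_t$ for large $t$.

Suppose that $N_t\ge1+2\varepsilon$ infinitely often, for some $\varepsilon>0$. Then there is $b>0$ such that $N_i\ge1+\varepsilon$ for the $\lfloor bt^{0.97}\rfloor$ indices preceding each such large $t$. These indices contribute at least a constant times $t^{0.02}$ to (16), which is impossible. Hence $e_t'\to0$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** The solution is $w(\lambda)=(p,\lambda p,\frac12\max\{\lambda-p,0\})$, so $Dw=(0,p,\frac12\mathbf 1_{\lambda>p})$ for $\lambda\ne p$. Compare $p_0=1/2$ with $p_1=1/2+\delta$, where $\delta=1/(4\sqrt t)$.

The Kullback–Leibler divergence of the $t$-sample law under $p_1$ from that under $p_0$ is at most $4t\delta^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. If two targets in a Hilbert space are at distance $\rho$, the squared distances of any estimate to them sum to at least $\rho^2/2$. Integrating against the minimum of the two laws shows that the larger risk is at least $\rho^2/8$.

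At a fixed $\lambda$, the second coordinate gives $\rho^2\ge\delta^2$. In $L^2(\Lambda)$, the third gives $\rho^2\ge\delta/4$. ∎

**Proof of Theorem 5.2.** Let $\psi\ge0$ be Lipschitz, supported in $[3/4,3]$ and equal to one on $[1,2]$. On $\Lambda=(0,2\pi)$, define
$$f(x,\lambda)=\sum_{k\ge1}4^{-k}\psi(4^kx)\sin(4^k\lambda),\qquad\hat\Phi(w,\lambda,z)=(0,f(w_1,\lambda)).$$
The supports of the summands have disjoint interiors, so $f$ is Lipschitz. For large $K$, the map $\Phi$ is a $\frac14$-contraction in the norm $K|w_1|+|w_2|$. Its fixed point is $w(\lambda)=0$.

Start at $(1,0)$ with $\eta_t=1/(t+2)$. The $t$-th iterate is
$$\frac1{t+1}\Big(1,\ \sum_{i=1}^tf(1/i,\lambda)\Big).$$
The derivative of its second coordinate is a combination of the orthogonal functions $\cos(4^k\lambda)$. At $t=4^k$, the indices $t/2\le i\le t$ give $\cos(4^k\lambda)$ a coefficient of at least $1/2$. Thus $\int_\Lambda\|J_t\|^2\ge\pi/4$ along this sequence. ∎

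## B Standard Lemmas

We use two classical theorems. *Helly's theorem* states that finitely many convex subsets of $\mathbb R^d$ have a common point if every $d+1$ of them do. The *Robbins–Siegmund theorem* (1971) implies that a nonnegative adapted sequence converges almost surely if $\mathbb E_tZ_{t+1}\le Z_t+b_t$, where $b_t\ge0$ is adapted and $\sum\mathbb Eb_t<\infty$.

We also use the following facts about o-minimal structures (van den Dries, 1998).

- Sets described by first-order formulas in definable data are definable. This includes derivatives, tangent spaces and Clarke Jacobians.
- A definable family of nonempty sets has a definable selection.
- A definable set can be partitioned into finitely many definable $C^2$ cells, which are embedded submanifolds, so that a given definable map is $C^2$ on each cell.
- For a definable family of real functions of one variable, the domain of each member splits into a uniformly bounded number of points and open intervals, on each of which the function is $C^2$ and monotone.

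**Lemma B.1.** *Every norm on $\mathbb R^d$ can be approximated, within a factor arbitrarily close to one, by a norm satisfying $\mathbb E|Y|^2\le|\mathbb EY|^2+C\,\mathbb E\|Y-\mathbb EY\|^2$ for all square integrable $Y$.*

*Proof.* Following Chen et al. (2020), consider $\min_y\{|y|^2+\|x-y\|^2/\mu\}$. As a function of $x$, it is convex, even, positive definite and homogeneous of degree two. It is therefore the square of a norm. It converges to $|x|^2$ uniformly on the unit sphere as $\mu\downarrow0$. Being a Moreau envelope, it has a Lipschitz gradient. Expanding it around $\mathbb EY$ gives the inequality. ∎

**Lemma B.2.** *Under Assumption B, for $a,\tilde a\in\mathbb R^n_+$,*
$$\|\operatorname{prox}_{\eta\langle a,h\rangle+\iota_P}(y)-\operatorname{prox}_{\eta\langle\tilde a,h\rangle+\iota_P}(\tilde y)\|\le\|y-\tilde y\|+C\eta\|a-\tilde a\|.$$

*Proof.* Proximal maps are nonexpansive, so we may take $y=\tilde y$. Let $x,\tilde x$ be the two minimizers. Adding their strong convexity inequalities gives $\|x-\tilde x\|^2\le\eta\langle a-\tilde a,h(\tilde x)-h(x)\rangle$. The claim follows because $h$ is Lipschitz. ∎

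**Lemma B.3.** *Let $f$ range over a definable family of maps from subsets of $I$ to a Euclidean space. There is $C$, depending only on the family, such that:*

(i) *both $\int\|f'\|$ and the total variation of $f$ are at most $C\sup\|f\|$;*

(ii) *for $A,N,\varepsilon>0$, the set $\{\|f\|\le N,\ \|f'\|>A(\|f\|+\varepsilon)\}$ has measure at most $C\log(1+N/\varepsilon)/A$.*

*Proof.* Each coordinate $f_j$ has a uniformly bounded number of monotone pieces, which gives (i). On each piece, a change of variables gives
$$\int_{|f_j|\le N}\frac{|f_j'|}{|f_j|+\varepsilon}\le2\log(1+N/\varepsilon).$$
Since $\|f'\|/(\|f\|+\varepsilon)\le\sum_j|f_j'|/(|f_j|+\varepsilon)$, Markov's inequality gives (ii). ∎

**Lemma B.4.** *Let $f$ be a bounded random map on $I$ with a deterministic Lipschitz constant. Under Assumption B, for $\varphi\in\{w_*',u_*'\}$,*
$$\Big|\int\mathbb E\langle\varphi,f'\rangle\Big|\le C\sup_\lambda\|\mathbb Ef(\lambda)\|,\qquad\Big|\int\mathbb E\langle a_t',f'\rangle\Big|\le C\sup_\lambda\mathbb E\|f(\lambda)\|,$$
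*where $C$ does not depend on $f$.*

*Proof.* The function $\varphi$ is deterministic, bounded and definable, so it has bounded variation by Lemma B.3(i). Stieltjes integration by parts against $\mathbb Ef$ gives the first bound. For the second, integrate by parts on each sample path and use the uniform bounds on $a_t'$ and $a_t''$. ∎
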